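\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Oh}{\mathcal{O}}

\title[A short proof of moderate deviations for the REM]{A short proof of the moderate deviation principle for the free energy in the REM at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the moderate deviation theorem of Meiners and Reichenbachs for the free energy in the random energy model at inverse temperatures $0<\beta\le\beta_*=\sqrt{(\log 2)/2}$. For $\beta<\beta_*$, the theorem gives a Gaussian rate function for scalings $o(\sqrt N)$ beyond the CLT, and a degenerate one, at speeds $o(N)$, for scalings of order $\sqrt N$ or larger. For $\beta=\beta_*$, it gives a Gaussian rate function for scalings $o(\sqrt{\log N})$. We deduce all three statements from one inequality, proved by Lindeberg's replacement method. No theorem of large deviation theory is used.
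\end{abstract}

\maketitle

\section{Introduction}

Derrida's random energy model (REM) \cite{Der} is a disordered system of $N$ spins in which the $2^N$ configurations $\sigma\in\mathcal S_N=\{-1,+1\}^N$ carry independent energies $-\sqrt N X_\sigma$, with $X_\sigma$ standard normal. At \emph{inverse temperature} $\beta>0$, its \emph{partition function} and \emph{free energy} are
\[
Z_N~:=~\sum_{\sigma\in\mathcal S_N}e^{\beta\sqrt N X_\sigma}
\qquad\text{and}\qquad
F_N~:=~\frac1N\log Z_N .
\]
Olivieri and Picco \cite{OliPic} proved that $F_N$ converges almost surely. For $\beta\le\sqrt{2\log2}$ the limit is the annealed value $N^{-1}\log\E Z_N=\log2+\beta^2/2$.

Deviations from this limit are described in the following terms (see \cite{Dem}). Real random variables $U_N$ satisfy the \emph{large deviation principle} (LDP) with \emph{speed} $\gamma_N\to\infty$ and lower semicontinuous \emph{rate function} $I:\R\to[0,\infty]$ if, for every Borel set $A$,
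\[
-\inf_{A^\circ}I~\le~\liminf_{N\to\infty}\frac{\log P(U_N\in A)}{\gamma_N}
~\le~\limsup_{N\to\infty}\frac{\log P(U_N\in A)}{\gamma_N}~\le~-\inf_{\overline A}I .
\]
One calls $I$ \emph{good} if the sets $\{I\le c\}$, $c\in\R$, are compact. Fedrigo, Flandoli and Morandin \cite{FedFlaMor} established an LDP with speed $N$ for $F_N$.

The typical fluctuations were determined by Bovier, Kurkova and L\"owe. They are Gaussian exactly when $\beta\le\beta_*:=\sqrt{(\log2)/2}$, and the appropriate normalization in this range is
\[
W_N~:=~a_N\log\frac{Z_N}{\E Z_N},\qquad a_N~:=~e^{\frac N2(\log2-\beta^2)} .
\]

\begin{theorem}[CLT, \cite{BovKurLoe}]\label{CLT}
Let $0<\beta\le\beta_*$. Then $W_N$ converges in distribution to $\mathcal N(0,v)$, where $v:=1$ if $\beta<\beta_*$ and $v:=1/2$ if $\beta=\beta_*$.
\end{theorem}

How far into the tails does this approximation reach? For $\beta<\beta_*$, say, which sequences $t_N\to\infty$ satisfy
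\begin{equation}\label{approximation}
\lim_{N\to\infty}\frac1{t_N^2}\log P(W_N>x\,t_N)~=~-\frac{x^2}{2}\qquad\text{for all }x>0\,?
\end{equation}
Meiners and Reichenbachs studied this question of \emph{moderate deviations} in \cite{MeiRei}. The purpose of this note is to give a simpler proof of their main result, which is the following theorem. None of the results quoted above is used in the proof.

\begin{theorem}[Moderate deviations, {\cite[Theorem 1.4]{MeiRei}}]\label{MDP}
Let $t_N\to\infty$.
\begin{enumerate}
\item[(i)] Let $0<\beta<\beta_*$. If $t_N=o(\sqrt N)$, then $W_N/t_N$ satisfies the LDP with speed $t_N^2$ and good rate function $I(x)=x^2/2$. If $\liminf_{N\to\infty}t_N/\sqrt N>0$, then $W_N/t_N$ satisfies the LDP with every speed $\gamma_N=o(N)$ and good rate function
\begin{equation}\label{degenerate}
I(x)~=~\begin{cases}0&\text{if }x=0,\\ \infty&\text{if }x\ne0.\end{cases}
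\end{equation}
\item[(ii)] Let $\beta=\beta_*$. If $t_N=o(\sqrt{\log N})$, then $W_N/t_N$ satisfies the LDP with speed $t_N^2$ and good rate function $I(x)=x^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
\mbox{}
\begin{itemize}
\item[1.] The only earlier proof we know of is that of \cite{MeiRei}. It uses two exponential equivalences, one to remove the logarithm and one to truncate the summands at a level depending on $t_N$. It then estimates three truncated moments, expands the moment generating function and applies the G\"artner--Ellis theorem. Our proof rests on the observation that, at the speeds in Theorem \ref{MDP}, the \emph{absolute} error of the normal approximation is already negligible. Bounded test functions therefore suffice, exponential moments play no role, and $t_N$ enters only in the last step.
\item[2.] The tools are classical. Deriving moderate deviations from an error bound in the CLT is a known device; see Petrov \cite{Pet}, who starts from an inequality of Esseen type. We prove the bound we need by Lindeberg's replacement method \cite{Lin}. Eichelsbacher and L\"owe \cite{EicLoe} have applied that method to moderate deviations in a different way, with exponential test functions and the G\"artner--Ellis theorem. The linearization of the logarithm comes from \cite{BovKurLoe}, and its control by a second moment from \cite{MeiRei}. Identity \eqref{shift} below is the usual Gaussian change of measure, which also underlies the moment computations in \cite{MeiRei}.
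\end{itemize}
\end{remark}

\section{Proof of Theorem \ref{MDP}}

The plan is to replace the summands of $Z_N$ one at a time by Gaussian variables (Lemma \ref{Lemma1}). This gives a lower bound for the probability that $W_N$ lies in an interval (Lemma \ref{Lemma2}). Long intervals around the origin then yield the upper bound of the LDP, and intervals of fixed length yield the lower bound.

Fix $0<\beta\le\beta_*$. The constants $C$, and those implied by $\Oh(\cdot)$, depend only on $\beta$. Let $G$ have law $\mathcal N(0,v)$, with $v$ as in Theorem \ref{CLT}, and set
\[
\kappa~:=~\beta_*^2-\beta^2,\qquad
\delta_N~:=~\begin{cases}e^{-\beta^2\kappa^2N}&\text{if }\beta<\beta_*,\\ N^{-1/2}&\text{if }\beta=\beta_*.\end{cases}
\]
As $\beta^2$ and $\kappa$ are less than $1/2$, both $e^{-\beta^2N}$ and $2^{-N/4}$ are $\Oh(\delta_N)$. Write $n=2^N$ and $b=\beta\sqrt N$, label the configurations $1,\dots,n$, and put
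\[
\xi_k~:=~n^{-1/2}e^{bX_k-b^2},\qquad m~:=~\E\xi_k~=~n^{-1/2}e^{-b^2/2}.
\]
Then $nm=a_N$, so that
\[
S_N~:=~\sum_{k=1}^n\xi_k-a_N~=~a_N\Big(\frac{Z_N}{\E Z_N}-1\Big)
\qquad\text{and}\qquad
W_N~=~a_N\log\Big(1+\frac{S_N}{a_N}\Big).
\]

\begin{lemma}\label{Lemma1}
If $f\in C^3(\R)$ and its first three derivatives are bounded in absolute value by $K$, then
\[
|\E f(S_N)-\E f(G)|~\le~CK\delta_N .
\]
\end{lemma}

\begin{proof}
We may take $K=1$. Write $\xi=\xi_1$ and $X=X_1$. The weight $n\xi^2=e^{2bX-2b^2}$ is the density of $\mathcal N(2b,1)$ with respect to $\mathcal N(0,1)$, evaluated at $X$. Replacing $X$ by $X+2b$ turns $\log\xi$ into $Y:=bX-\kappa N$. Hence
\begin{equation}\label{shift}
n\E\big[\xi^2g(\log\xi)\big]~=~\E g(Y)
\end{equation}
for every bounded measurable $g$. We use two instances of this identity:
\begin{equation}\label{moments}
\begin{aligned}
n\E\big[\xi^2\ind_{\{\xi\le1\}}\big]&~=~P(Y\le0)~=~v+\Oh(\delta_N),\\
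n\E\min(\xi,\xi^3)&~=~\E e^{-|Y|}~=~\Oh(\delta_N).
\end{aligned}
\end{equation}
If $\kappa=0$, the estimates on the right hold because $Y$ is symmetric and has a density bounded by $1/b$. If $\kappa>0$, they hold because both $P(Y>0)$ and $\E e^{-|Y|}$ are at most $\E e^{\kappa Y}=e^{-(1-\beta^2/2)\kappa^2N}\le\delta_N$.

For $y\in\R$ and $u\ge0$ we have
\[
\Big|f(y+u)-f(y)-uf'(y)-\tfrac12u^2\ind_{\{u\le1\}}f''(y)\Big|~\le~2\min(u,u^3),
\]
by Taylor's formula if $u\le1$ and by $|f'|\le1$ if $u>1$. Setting $u=\xi$ and using \eqref{moments}, we obtain, uniformly in $y$,
\begin{equation}\label{expansion}
\E f(y+\xi)~=~f(y)+mf'(y)+\frac{v}{2n}f''(y)+\Oh\Big(\frac{\delta_N}{n}\Big).
\end{equation}
Now let $\eta_1,\dots,\eta_n$ be independent $\mathcal N(m,v/n)$ variables, independent of the $\xi_k$. Since $\E\eta_k^2=(v+e^{-\beta^2N})/n$ and $\E|\eta_k|^3=\Oh(n^{-3/2})$, Taylor's formula gives \eqref{expansion} with $\eta_k$ in place of $\xi$ as well. The variable $V_k:=\sum_{j<k}\xi_j+\sum_{j>k}\eta_j-a_N$ is independent of $(\xi_k,\eta_k)$, and $\sum_k\eta_k-a_N$ has the law of $G$. Telescoping and conditioning on $V_k$, we conclude that
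\[
\E f(S_N)-\E f(G)~=~\sum_{k=1}^n\E\big[f(V_k+\xi_k)-f(V_k+\eta_k)\big]~=~\Oh(\delta_N).\qedhere
\]
\end{proof}

\begin{lemma}\label{Lemma2}
For all $N\ge8$, $z\in\R$ and $r>0$,
\[
P(|W_N-z|<r+2)~\ge~P(|G-z|\le r)-C\delta_N .
\]
\end{lemma}

\begin{proof}
Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The function $f(y)=\chi(|y-z|-r)$ is constant near $z$, hence smooth, and the bounds on its derivatives do not depend on $z$ or $r$. By Lemma \ref{Lemma1},
\[
P(|S_N-z|<r+1)~\ge~\E f(S_N)~\ge~P(|G-z|\le r)-C\delta_N .
\]
It remains to show that $P(|W_N-S_N|>1)=\Oh(\delta_N)$. We have $a_N\ge2^{N/4}\ge4$, and $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$. Thus $S_N^2\le a_N$ implies $|W_N-S_N|\le S_N^2/a_N\le1$. Since $\E S_N^2\le n\E\xi_1^2=1$, Markov's inequality gives $P(S_N^2>a_N)\le2^{-N/4}=\Oh(\delta_N)$.
\end{proof}

All parts of the theorem can now be proved together.

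\begin{proof}[Proof of Theorem \ref{MDP}]
Let $\gamma_N$ be the speed and $I$ the rate function in question; $I$ is clearly good. In the two Gaussian cases, $\gamma_N=t_N^2$ and $I(x)=x^2/(2v)$. In the degenerate case, $\gamma_N=o(t_N^2)$ and $I$ is given by \eqref{degenerate}. In every case the hypotheses give $\gamma_N=o(N)$ if $\beta<\beta_*$ and $\gamma_N=o(\log N)$ if $\beta=\beta_*$, that is,
\begin{equation}\label{negligible}
\frac{\log\delta_N}{\gamma_N}~\longrightarrow~-\infty .
\end{equation}
Let $A$ be a nonempty Borel set.

\emph{Upper bound.} Put $d=\inf_{x\in A}|x|$, so that $\inf_{\overline A}I=I(d)$. There is nothing to prove if $d=0$. If $d>0$ and $N$ is large, we apply Lemma \ref{Lemma2} with $z=0$ and $r=d\,t_N-2$ and pass to complements:
\[
P(W_N/t_N\in A)~\le~P(|W_N|\ge d\,t_N)~\le~2e^{-(d\,t_N-2)^2/(2v)}+C\delta_N .
\]
The exponent divided by $\gamma_N$ tends to $-d^2/(2v)$ in the Gaussian cases and to $-\infty$ in the degenerate case. By \eqref{negligible}, it follows that $\limsup\gamma_N^{-1}\log P(W_N/t_N\in A)\le-I(d)$.

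\emph{Lower bound.} Let $x\in A^\circ$ with $I(x)<\infty$. For large $N$ the set $A$ contains the interval $(x-3/t_N,\,x+3/t_N)$, so Lemma \ref{Lemma2} with $z=x\,t_N$ and $r=1$ gives
\[
P(W_N/t_N\in A)~\ge~P(|W_N-x\,t_N|<3)~\ge~\frac{2}{\sqrt{2\pi v}}\,e^{-(|x|t_N+1)^2/(2v)}-C\delta_N .
\]
The first term on the right is $e^{-\gamma_N(I(x)+o(1))}$; in the degenerate case this holds because $x=0$. By \eqref{negligible}, the second term is of smaller order. Hence $\liminf\gamma_N^{-1}\log P(W_N/t_N\in A)\ge-I(x)$, and taking the supremum over $x$ completes the proof.
\end{proof}

\begin{remark}
\mbox{}
\begin{itemize}
\item[1.] The degenerate case used only $\gamma_N=o(t_N^2)$ and \eqref{negligible}. So, for every $t_N\to\infty$, the LDP with rate function \eqref{degenerate} holds at all speeds $o(\min(t_N^2,N))$ if $\beta<\beta_*$, and at all speeds $o(\min(t_N^2,\log N))$ if $\beta=\beta_*$. The latter statement applies in the regime $\liminf t_N/\sqrt{\log N}>0$ left open in \cite[Remark 2.1]{MeiRei}, although it does not identify a rate function at speed $t_N^2$ there.
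\item[2.] For $\beta<\beta_*$, relation \eqref{approximation} holds if and only if $t_N=o(\sqrt N)$, as stated in the introduction of \cite{MeiRei}. Sufficiency follows from Theorem \ref{MDP}, and necessity can be seen from a single summand. Indeed, $Z_N\ge e^{bX_1}$ gives
\[
P(W_N>x\,t_N)~\ge~P\Big(X_1>M\sqrt N+\frac{x\,t_N}{a_Nb}\Big),\qquad M:=\frac{\log2}{\beta}+\frac\beta2 .
\]
Suppose that $t_N\ge\varepsilon\sqrt N$ along a subsequence, for some $\varepsilon>0$. For each fixed $x>0$, the threshold on the right is then eventually below $(M/\varepsilon+1)t_N$ along that subsequence. Therefore $\limsup t_N^{-2}\log P(W_N>x\,t_N)\ge-(M/\varepsilon+1)^2/2$, and \eqref{approximation} fails for $x>M/\varepsilon+1$.
\end{itemize}
\end{remark}

\end{document}
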